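\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\kappa}
\newcommand{\eps}{\varepsilon}
\newcommand{\Att}{\mathrm{Att}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\clip}{clip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Dot-Product or Radial Kernel Can Replace Softmax Attention\\ If and Only If It Is Infinite-Dimensional}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
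Softmax attention is a kernel method with an infinite-dimensional feature space, and Wright and Gonzalez suggested that this is one source of its power.
We prove an exact version of their suggestion.
A continuous dot-product or radial kernel can reproduce softmax attention with polynomial overhead, on sequences of all lengths, if and only if it is infinite-dimensional.
In that case one layer replaces one layer, and the polynomial is the same for every kernel.
The remaining kernels are polynomials.
With a kernel of degree $D$, reproducing a head of dimension $B$ and logit bound $B$ takes size $\exp(\Theta(B/D))$, whatever the depth and the weights.
The positive result extends to other families, including the exponentiated intersection kernel, and to nearly hard attention.
We then determine what the exponential function itself contributes.
For kernels given in closed form and networks without positional encodings, logarithmically many bits of precision suffice if and only if the kernel grows or decays exponentially somewhere.
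Piecewise algebraic kernels, such as ReLU and Euclidean distance, need $\Omega(B)$ bits at every depth and size.
All of the results are unconditional.
\end{abstract}

\section{Introduction}
Most current language models are Transformers \citep{vaswani}, and most of them compare tokens through the exponential of a dot product.
Many replacements for this function have been tried.
Some work about as well as the original and others do not, and there has been no theorem that says which replacements preserve the power of the model.

\citet{wright} described attention as a kernel machine and observed that its feature space is infinite-dimensional.
They trained Transformers with five kernels and found evidence that the infinite dimension matters.
They also compared the choice of kernel to the choice of activation function, and asked whether the exponentiated dot product should always be preferred.
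For activation functions the basic question has a classical answer: a continuous activation is universal exactly when it is not a polynomial \citep{leshno}.
Universality cannot be the right test for attention, because sufficiently large feed-forward blocks can emulate any kernel.
The useful question is what the emulation costs.

We answer this question for two resources.
\emph{Size} is governed by the feature dimension (Theorem~\ref{thm:size}).
Every infinite-dimensional dot-product or radial kernel reproduces softmax attention at polynomial size, with no smoothness or definiteness assumption, and every finite-dimensional one needs exponential size.
\emph{Precision} is governed by the growth of the kernel (Theorem~\ref{thm:precision}).
Here the exponential is special: a closed-form kernel can replace softmax at low precision only if a rescaled piece of it is already close to an exponential.

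The main obstacle to the positive result is normalization.
Classical approximation theory forms linear combinations of dilates of one function.
An attention head divides its output by an unknown number that depends on the input, which destroys the cancellations those combinations need.
We show how to recover these numbers within the same layer, without extra tokens or positional encodings.

Section~\ref{sec:background} reviews earlier work, and Section~\ref{sec:model} defines the model.
Section~\ref{sec:size} gives the classification by size and its extensions to deep networks and nearly hard attention.
Section~\ref{sec:precision} gives the classification by precision.
Section~\ref{sec:conclusion} lists what remains open.
The proofs are in the appendices.

\section{Background and Related Work}
\label{sec:background}
\subsection{Attention with other kernels}
\citet{tsai} and \citet{wright} treat attention as a kernel method and compare kernels experimentally.
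Finite feature maps give linear-time attention \citep{katharopoulos,choromanski}, and are known to have limited power.
\citet{sanford} prove multi-layer lower bounds for them at finite precision.
\citet{kozachinskiy} do so at infinite precision under a causal mask, and \citet{opazo} proves an exponential lower bound on the feature rank of nonnegative kernel attention.
\citet{rux} define a capacity that is bounded for finite feature maps and infinite for the softmax, Gaussian and Laplace kernels.
They note that it captures only one aspect of expressiveness.

The qualitative weakness of finite-dimensional kernels is therefore not new.
Our contributions are the converse for \emph{every} infinite-dimensional dot-product or radial kernel, matching exponential rates for the other kernels, and the classification by precision.

\subsection{Polynomial and non-polynomial functions}
That dilates of a non-polynomial function interpolate arbitrary data is classical \citep{leshno,pinkus}, as is the extraction of monomials from a smooth function by finite differences \citep{mhaskar}.
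We use both ideas.
In algorithms, \citet{acss} relate the time needed to multiply by a kernel matrix to the polynomial approximability of the kernel, and their hardness proofs also combine rescaled kernels.
That work is the closest in spirit to Theorem~\ref{thm:size}.
It concerns the running time of unnormalized sums, whereas we compare normalized attention networks of one fixed size on all sequence lengths.
Other borrowed techniques are credited where they appear.

\section{Transformers with a general kernel}
\label{sec:model}
\begin{definition}[\textbf{Kernels}]
\label{def:kernel}
Let $\varphi:\R^2\to\R$ be continuous, positively homogeneous of some degree $p>0$, and not of the form $\varphi_1(a)+\varphi_2(b)$.
Its range $\J$ is $\R$ or a closed half-line with endpoint $0$.
Let $f:\J\to[0,\infty)$ be continuous and nonconstant.
In every dimension $m$, define the \emph{score} $s$ and the kernel $\K$ by
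\[
 s(q,k)=\sum_{l=1}^m\varphi(q_l,k_l),\qquad \K(q,k)=f(s(q,k)).
\]
We call $f$ the \emph{profile}.
The kernel is a \emph{dot-product kernel} if $\varphi=ab$, and is \emph{radial} if $\varphi=(a-b)^2$.
\end{definition}

All five kernels of \citet{wright} have this form; see Table~\ref{tab:kernels}.
A kernel is \emph{finite-dimensional} if for every $m$ it is a finite sum of products of a function of $q$ and a function of $k$.
A dot-product or radial kernel is finite-dimensional exactly when its profile is a polynomial (Remark~\ref{rem:rank}).

\begin{definition}[\textbf{$\K$-Transformers}]
A \emph{token circuit} is a feed-forward network built from affine maps with real coefficients, ReLUs, products, and gates $z\mapsto\max(z,\tau)^{-1/2}$ with $\tau>0$.
Each position $i$ has a state, initially its input token.
A mask gives it a nonempty set $V_i$ of visible positions.
In one layer, each head applies token circuits to the states to get queries $q_i$, keys $k_i$ and values $v_i$, and returns
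\[
 \sum_{j\in V_i}\alpha_{ij}v_j,\qquad
 \alpha_{ij}=\frac{\K(q_i,k_j)}{\sum_{j'\in V_i}\K(q_i,k_{j'})}.
\]
If the denominator vanishes, $(\alpha_{ij})_j$ may be any probability vector, and the network must be correct for every such choice.
A token circuit then maps the state and the head outputs at $i$ to the next state.
The last state is the output.
The \emph{size} is the total number of wires plus the sum, over all heads, of the query and value dimensions.
\end{definition}

\begin{remark}
The three nonlinear gates model the activation, gating and normalization in a Transformer block.
The last gate gives square roots and reciprocals of numbers that are bounded below.
Our upper bounds hold for every mask.
Our lower bounds hold for the full and the causal mask, even if token circuits are replaced by arbitrary continuous maps at no cost.
\end{remark}

\begin{definition}[\textbf{Reproducing softmax}]
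Let each input token be a triple $x_i=(q_i,k_i,v_i)$ of vectors in the unit ball of $\R^d$, and put
\begin{equation}
\label{eq:target}
 \Att_{d,B}(x)_i=\frac{\sum_{j\in V_i}e^{B\,q_i\cdot k_j}\,v_j}{\sum_{j\in V_i}e^{B\,q_i\cdot k_j}}.
\end{equation}
A network \emph{$\eps$-reproduces} $\Att_{d,B}$ if its output is within $\eps$ of \eqref{eq:target} at every position of every input.
Unless a length is specified, this means inputs of all lengths.
\end{definition}

Throughout, $B\ge2$ and $0<\eps\le1/5$, and $c$ denotes an absolute constant.

\section{Feature dimension determines the size}
\label{sec:size}
\subsection{The dichotomy}
\begin{theorem}
\label{thm:size}
Let $\K$ be as in Definition~\ref{def:kernel}.
\begin{enumerate}
\item[(a)] If $f$ is not a polynomial, a one-layer $\K$-Transformer of size $(dB/\eps)^{c}$ $\eps$-reproduces $\Att_{d,B}$.
This remains true if the logits $B\,q\cdot k$ in \eqref{eq:target} are replaced by $\psi\big(\sum_l\varphi^*(q_l,k_l)\big)$, for any $B$-Lipschitz $\psi$ and any $\varphi^*:[-1,1]^2\to[-1,1]$ that is $1$-Lipschitz in each variable.
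\item[(b)] Suppose $\K$ is a dot-product or radial kernel and $f$ is a polynomial of degree $D$.
Then one layer of size $e^{cB/D}(dBD/\eps)^c$ suffices to $\eps$-reproduce $\Att_{d,B}$.
Conversely, let $N\le\min(e^{d/16},e^{B/2}/4)$ be a positive integer.
A $\K$-Transformer of any depth and of size $S$ that $\eps$-reproduces $\Att_{d,B}$ on length $2N$ satisfies
\[
 (S+3)^{D+1}>N,
\]
even if its token maps depend on the position.
\end{enumerate}
In particular, a dot-product or radial kernel reproduces softmax attention at polynomial size if and only if it is infinite-dimensional.
Otherwise, for fixed $\eps$ and $d=B\to\infty$, the least size is $\exp(\Theta(B/D))$.
\end{theorem}
\begin{proof}
See Appendices~\ref{app:a} and~\ref{app:b}.
\end{proof}

\begin{remark}
The second sentence of (a) makes the simulation mutual.
On bounded inputs, every non-polynomial profile, the exponential included, reproduces attention with any kernel for which $\varphi$ and $\log f$ are Lipschitz.
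\end{remark}

For smooth profiles the overhead is much smaller.

\begin{proposition}
\label{prop:smooth}
Let $\K$ be a dot-product or radial kernel whose profile is $C^\infty$ and not a polynomial on some open interval.
Then $\Att_{d,B}$ is $\eps$-reproduced by one layer with $O(B+\log(1/\eps))$ heads of query dimension at most $d+3$, and of size $\poly(d,B,\log(1/\eps))$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:b}.
\end{proof}

\subsection{Deep networks and nearly hard attention}
\begin{corollary}
\label{cor:deep}
Consider a softmax Transformer with $L$ layers and size $S$.
Suppose that its token circuits are $G$-Lipschitz, and that its query, key and value maps have range in a ball of radius $G\ge2$ about the origin.
If $f$ is not a polynomial, an $L$-layer $\K$-Transformer of size $((SG)^L/\eps)^{O(1)}$ approximates it within $\eps$ on all lengths.
Under the hypothesis of Proposition~\ref{prop:smooth}, size $\poly(S,G,L,\log(1/\eps))$ suffices.
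\end{corollary}
\begin{proof}
Each head is a rescaled copy of \eqref{eq:target} with $B=G^2$ and $d\le S$.
Replace it with error $\eps'$.
Moving all queries, keys and values by $\delta$ moves a softmax head by at most $(4G^2+1)\delta$, by Lemma~\ref{lem:perturb}.
The largest state error thus obeys $e_\ell\le(SG)^{O(1)}(e_{\ell-1}+\eps')$.
Take $\eps'=\eps(SG)^{-O(L)}$.
\end{proof}

Theoretical constructions often use logits that are polynomial in the sequence length, so that attention is nearly hard.
A bound polynomial in $B$ says little in that regime.
A few more layers reduce the dependence to any fixed power of $B$.

\begin{theorem}
\label{thm:hard}
Suppose $f$ is not a polynomial.
For all integers $r\ge1$ and $n\ge2$, a $\K$-Transformer with $r+1$ layers and size
\[
 B^{c/r}\,\big(d\log(Bn)/\eps\big)^{cr}
\]
$\eps$-reproduces $\Att_{d,B}$ on all lengths up to $n$.
\end{theorem}
\begin{proof}
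See Appendix~\ref{app:hard}.
\end{proof}

For example, let $B=\poly(n)$ and $d/\eps=n^{o(1)}$.
For every $\delta>0$, every non-polynomial profile achieves size $n^\delta$ in depth $O(1/\delta)$.
By Theorem~\ref{thm:size}(b), a dot-product or radial kernel of degree $D$ needs size $\Omega(n^{1/(D+1)})$ at every depth, already for some $d,B=O(\log n)$.

\section{When is an exponential necessary?}
\label{sec:precision}
The networks above rely on cancellation and may have very large weights.
We now ask which kernels still work when scores and head outputs are stored with few bits.

\begin{definition}[\textbf{Resolution}]
In a \emph{$\Lambda$-perturbed run}, an adversary may move each score within $\J$ by at most $1/\Lambda$, and each head output by at most $1/\Lambda$.
A network $\eps$-reproduces $\Att_{d,B}$ \emph{at resolution $\Lambda$} if, in every such run, all scores and values have norm at most $\Lambda$ and the output is $\eps$-accurate.
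\end{definition}

This models fixed-point storage with about $2\log_2\Lambda$ bits.
The profile, the normalization and the token circuits are still evaluated exactly.

Call $f$ \emph{tame} if it is definable, with real parameters, in $(\R,+,\cdot,\exp)$.
This includes every finite formula built from arithmetic, roots, $\exp$, $\log$ and case distinctions.
An \emph{end} is a one-sided approach inside $\J$ to $\pm\infty$ or to a point $s_*$.
We parametrize it by $s=\pm u$ or $s=s_*\pm1/u$ with $u\to\infty$.
The end is \emph{exponential} if, for some $\gamma>0$ and all large $u$,
\[
 f(s)>0\qquad\text{and}\qquad|\log f(s)|\ge u^{\gamma}.
\]

\begin{theorem}
\label{thm:precision}
Let $\K$ have a tame profile $f$.
\begin{enumerate}
\item[(a)] If $f$ has an exponential end, a $\K$-Transformer with a single head $\eps$-reproduces $\Att_{d,B}$ with size and resolution $\poly(d,B,1/\eps)$.
\item[(b)] Otherwise, a $\K$-Transformer of any depth and size that $\eps$-reproduces $\Att_{1,B}$ needs resolution $\Lambda\ge B^{\omega(1)}$.
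If $f$ is semialgebraic, it needs $\Lambda\ge e^{\Omega(B)}$.
If $f$ vanishes on no interval, these bounds also hold for token maps that depend on the position.
\end{enumerate}
The implied constants depend on $\K$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:precision}.
\end{proof}

\begin{table}[htb]
\centering
\begin{tabular}{lllll}
\toprule
Kernel & $\varphi(a,b)$ & $f(s)$ & Size & Bits\\
\midrule
Exponentiated dot product & $ab$ & $e^s$ & polynomial & $O(\log B)$\\
Radial basis function & $(a-b)^2$ & $e^{-s}$ & polynomial & $O(\log B)$\\
Exponentiated intersection & $\min(a,b)$ & $e^s$ & polynomial & $O(\log B)$\\
Sigmoid & $ab$ & $1/(1+e^{-s})$ & polynomial & $O(\log B)$\\
\midrule
Euclidean distance & $(a-b)^2$ & $\sqrt s$ & polynomial & $\Omega(B)$\\
Cauchy & $(a-b)^2$ & $1/(1+s)$ & polynomial & $\Omega(B)$\\
ReLU & $ab$ & $\max(s,0)$ & polynomial & $\Omega(B)$\\
\midrule
Quadratic & $ab$ & $s^2$ & $e^{\Theta(B)}$ & $\Omega(B)$\\
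\bottomrule
\end{tabular}
\caption{The cost of reproducing softmax attention with normalized heads, for $d=B$ and fixed $\eps$.}
\label{tab:kernels}
\end{table}

Table~\ref{tab:kernels} combines the two classifications.
The distance kernel was by far the worst in the translation experiments of \citet{wright}.
It is infinite-dimensional, so feature dimension cannot account for this, but precision does separate it from their three exponential kernels.
Our theorems concern what networks can represent and do not predict the outcome of training.

\section{Conclusion}
\label{sec:conclusion}
Among dot-product and radial kernels, infinite dimension is exactly what is needed to match softmax attention at polynomial size.
Among tame kernels, an exponential end is exactly what is needed to match it at logarithmic precision.
Three questions remain open.
(1) Theorem~\ref{thm:size} does not cover a polynomial profile applied to an infinite-dimensional score, such as the plain intersection kernel.
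That kernel can be evaluated in quasi-linear time, so the conditional lower bounds of \citet{almanyu} suggest that it is weaker than softmax.
(2) We do not know how far positional encodings reduce the precision needed by profiles that vanish on an interval, such as ReLU.
(3) We do not know whether gradient descent distinguishes the three classes in Table~\ref{tab:kernels}.

\appendix
\numberwithin{equation}{section}

\section{Preliminaries}
\label{app:prelim}
We fix a position $i$ and write $\E$ for the uniform average over $j\in V_i$, often dropping the indices.
We write $z_+=\max(z,0)$, and $\clip_I$ for the projection onto an interval $I$.
A head with a constant score $b$ such that $f(b)>0$ computes $\E[v]$.
We call it a \emph{uniform head}.

\begin{lemma}
\label{lem:perturb}
If positive weights are multiplied by factors in $[e^{-\delta},e^{\delta}]$, the weighted average of vectors of norm at most $1$ moves by at most $2\delta$.
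\end{lemma}
\begin{proof}
Along the weights $w_je^{t\delta_j}$, $0\le t\le1$, the average $\bar v$ has derivative $\sum_j\alpha_j\delta_j(v_j-\bar v)$, where $\alpha_j$ are the normalized weights.
\end{proof}

\begin{lemma}
\label{lem:embed}
There is a constant $C_\varphi$ with the following property.
Let $b$ be an interior point of $\J$, and let $C_\varphi M|t|\le\dist(b,\partial\J)$, which is no restriction if $\J=\R$.
Then there are affine maps $\mathsf Q,\mathsf K:\R^M\to\R^{2M+1}$ such that, for $x,y\in[-1,1]^M$,
\[
 \big|s(\mathsf Qx,\mathsf Ky)-b-t\,x\cdot y\big|\le C_\varphi|t|\cdot\#\{a:(x_a,y_a)\notin\{\pm1\}^2\}.
\]
\end{lemma}
\begin{proof}
For numbers $a_{\pm1},b_{\pm1}$ and signs $x,y$, the query $(a_x,a_{-x})$ and the key $(b_y,b_{-y})$ have a score of the form $\sigma_0+\sigma_1xy$.
Since $\varphi$ is not additive, we can choose the numbers so that $\sigma_1\ne0$.
Exchanging $a_1$ and $a_{-1}$ changes the sign of $\sigma_1$, so we may assume $t/\sigma_1\ge0$.
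Extend the query and the key affinely to $x,y\in[-1,1]$, where the score stays bounded.
Use one such block for each coordinate, scaled by $(t/\sigma_1)^{1/p}$.
One more constant coordinate contributes $b-Mt\sigma_0/\sigma_1$, which lies in $\J$ if $C_\varphi$ is large enough.
\end{proof}

\begin{lemma}
\label{lem:unary}
Let $R$ be a positive integer and $M=4R^2m$.
There are token circuits $x,y:\R^m\to[-1,1]^M$ of size $O(M)$ such that $x(u)\cdot y(w)=4\,u\cdot w$ for $u,w\in[-R,R]^m$.
Integer vectors are mapped to sign vectors.
In general, at most $4Rm$ indices $a$ have $(x_a,y_a)\notin\{\pm1\}^2$.
\end{lemma}
\begin{proof}
Put $\xi_\nu(z)=\clip_{[-1,1]}(2(z+R-\nu)+1)$ for $1\le\nu\le2R$.
For $|z|\le R$ these numbers sum to $2z$.
At most one differs from $\pm1$, and none does if $z\in\Z$.
Set $x_{l,\nu,\nu'}=\xi_\nu(u_l)$ and $y_{l,\nu,\nu'}=\xi_{\nu'}(w_l)$.
\end{proof}

The next lemma rounds continuously.
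It uses shifted grids, as in Kolmogorov's superposition theorem, and the folding maps of \citet{telgarsky}.

\begin{lemma}
\label{lem:round}
Let $Q$ be a positive integer and $\Gamma=\lceil\log_2(2Q+1)\rceil$.
A token circuit of size $\poly(m,\Gamma)$ maps $a\in[-1,1]^m$ to a probability vector $(\pi^0,\dots,\pi^m)$ and vectors $a^0,\dots,a^m$ with the following property.
If $\pi^e>0$, then $a^e\in\{-Q,\dots,Q\}^m$ and $\|a^e-Qa\|_\infty\le1$, and the circuit also outputs digits $a^e_{l,\nu}\in\{-1,0,1\}$ with $a^e_l=\sum_{0\le\nu<\Gamma}2^\nu a^e_{l,\nu}$.
\end{lemma}
\begin{proof}
Let $\gamma=1/(m+1)$ and $z^e_l=Qa_l+Q+e\gamma\in[0,2^\Gamma)$.
The folds $z\mapsto|z-2^\nu|$, for $\nu=\Gamma-1,\dots,0$, preserve $\dist(z,\Z)$ and end in $[0,1]$.
So this distance is computable with $O(\Gamma)$ gates.
Put
\[
 \omega^e=\big(\min_l\dist(z^e_l,\Z)-\gamma/4\big)_+.
\]
For each $l$, at most one $e$ has $\dist(z^e_l,\Z)<\gamma/2$.
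Hence some $\omega^e$ is at least $\gamma/4$, and we can compute $\pi^e=\omega^e/\sum_{e'}\omega^{e'}$.

Suppose $\pi^e>0$, and start from $z=z^e_l$.
For $\nu=\Gamma-1,\dots,0$, output $\clip_{[0,1]}(4(z-2^\nu)/\gamma)$ and subtract $2^\nu$ times this number from $z$.
This produces the binary digits of $\lfloor z^e_l\rfloor$ exactly.
Subtracting the digits of $Q$ gives those of $a^e_l=\lfloor z^e_l\rfloor-Q$.
\end{proof}

The last lemma is a local form of the classical interpolation property \citep{leshno,pinkus}.

\begin{lemma}
\label{lem:span}
Suppose $f$ is not a polynomial on the open interval $I\subseteq\J$.
Let $\Sigma\subset\R$ be finite, and let $U$ be an open neighborhood of $I\times\{0\}$ such that $b+t\Sigma\subset\J$ for $(b,t)\in U$.
Then the functions $s\mapsto f(b+ts)$, $(b,t)\in U$, span $\R^\Sigma$.
\end{lemma}
\begin{proof}
Otherwise $\sum_s\lambda_sf(b+ts)=0$ on $U$ for some $\lambda\ne0$.
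By Vandermonde's determinant, $\sum_s\lambda_ss^\nu\ne0$ for some $\nu\ge0$.
For $\chi\in C_c^\infty(I)$ and small $t$ we have $\int f(y)\sum_s\lambda_s\chi(y-ts)\,dy=0$.
Differentiating $\nu$ times at $t=0$ gives $\int f\chi^{(\nu)}=0$.
So $f^{(\nu)}=0$ on $I$ as a distribution, and $f$ is a polynomial there.
\end{proof}

\begin{remark}
\label{rem:rank}
Lemma~\ref{lem:span} shows that a non-polynomial profile gives an infinite-dimensional kernel.
For a dot product, use queries $(t,b)$ and keys $(s,1)$.
For a radial kernel, choose $\varrho>0$ so that $f$ is not a polynomial on $(\varrho^2,\infty)$.
Keys $(\varrho\cos\theta,\varrho\sin\theta,0)$ and queries $(q_1,0,q_3)$ then give the scores $b+t\cos\theta$ for all $b>\varrho^2+t^2/(4\varrho^2)$.

Conversely, both scores on $\R^m$ are inner products of continuous vectors of dimension at most $m+2$.
So a profile of degree $D$ gives a kernel $\Phi(q)\cdot\Psi(k)$ with continuous feature maps of dimension at most $(m+3)^D$.
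\end{remark}

\section{Proof of Theorem~\ref{thm:size}(a)}
\label{app:a}
\subsection{Removing the normalization}
We split the keys into two classes and give every key in one class the same known weight.
The share of attention that this class receives reveals the normalizer.
If no split leaves appreciable mass on both sides, the keys are almost all equal, and a uniform head is enough.

\begin{lemma}
\label{lem:main}
Suppose $f$ is not a polynomial, and let $g:\Z\to\R$ and $\zeta>0$.
Let each token hold $u,w\in\R^m$, a number $\pi\in[0,1]$, and $v\in\R^{d'}$ with $\|v\|\le2$.
Assume that $w\in\{-R,\dots,R\}^m$ whenever $\pi>0$.
There is a layer whose output is within $\zeta$ of
\[
 \E_j\big[\pi_j\,g(u_i\cdot w_j)\,v_j\big]
\]
at every position with $u_i\in\{-R,\dots,R\}^m$.
Its size is $\poly(m,R,d')$, independently of $\K$, $g$, $\zeta$ and the length.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:unary}, and after renaming $g$, it suffices to approximate
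\[
 Y=\E[\pi\,g(x\cdot y)\,v],
\]
where $x\in\{\pm1\}^M$, every $y_j$ lies in $[-1,1]^M$, and $y_j$ is a sign vector if $\pi_j>0$.
Let $\Sigma=\{-M,\dots,M\}$.
By Lemma~\ref{lem:span}, we can write $g=\sum_{h=1}^{2M+1}c_hf_h$ on $\Sigma$, where
\[
 f_h(s)=f(b_h+t_hs),\qquad 2C_\varphi M|t_h|<\dist(b_h,\partial\J),
\]
and the $f_h$ form a basis of $\R^\Sigma$.
Choose $s_h\in\Sigma$ with $f_h(s_h)>0$.

For $a\le M$ and $\sigma=\pm1$, put $\iota_{a,\sigma}=(1+\sigma y_a)/2$.
Where $\pi>0$, this is the indicator of $y_a=\sigma$.
A uniform head computes $p=\E[\pi]$, $p_{a,\sigma}=\E[\pi\iota_{a,\sigma}]$, $\E[\pi y]$ and $\E[\pi v]$.
Put $\mu_a=\min(p_{a,1},p_{a,-1})$, and let $\tau>0$ be small.

\emph{An exact formula when $\mu_a\ge\tau$.}
Choose $z,z_h\in\{\pm1\}^{2M}$ with coordinate sums $0$ and $2s_h$.
For each triple $(a,\sigma,h)$, define vectors in $[-1,1]^{4M}$ by
\[
 x'=(x,\;x,\;\mathbf 1),\qquad
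 y'=(y,\;\sigma y_a\,y,\;\iota_{a,\sigma}z+\iota_{a,-\sigma}z_h).
\]
If $y$ is a sign vector, so is $y'$.
In that case $x'\cdot y'/2$ equals $x\cdot y$ if $y_a=\sigma$, and equals $s_h$ otherwise.
Build a head from $x'$ and $y'$ by Lemma~\ref{lem:embed} with parameters $(b_h,t_h/2)$, and give it the values $(\pi\iota_{a,\sigma}v,\ \pi\iota_{a,-\sigma})$.

Let $Z$ be the mean kernel weight in this head.
It is at most a constant $F$, since the scores lie in a compact set.
If $\mu_a\ge\tau$, some visible key has weight $f_h(s_h)$, so $Z>0$.
The head then returns
\[
 (o_1,o_2)=\Big(\frac{U_{a,\sigma,h}}{Z},\ \frac{f_h(s_h)\,p_{a,-\sigma}}{Z}\Big),
 \qquad U_{a,\sigma,h}=\E[\pi\iota_{a,\sigma}f_h(x\cdot y)\,v].
\]
Keys with $\pi=0$ affect only $Z$.
Since $o_2\ge\tau f_h(s_h)/F$, a token circuit recovers
\[
 U_{a,\sigma,h}=\frac{f_h(s_h)\,p_{a,-\sigma}\;o_1}{\max(o_2,\ \tau f_h(s_h)/F)}.
\]
Let $Y_a$ be the sum over $\sigma$ and $h$ of $c_h$ times the right side.
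Then $Y_a$ is always defined, and $Y_a=Y$ whenever $\mu_a\ge\tau$.

\emph{An estimate when every $\mu_a\le2\tau$.}
Extend $g$ piecewise linearly to $[-M,M]$, and set
\[
 \bar y=\E[\pi y]/\max(p,\tau),\qquad Y_0=g(x\cdot\bar y)\,\E[\pi v].
\]
If $p<\tau$, both $Y$ and $Y_0$ have norm at most $2\tau\max|g|$.
If $p\ge\tau$, then $\E[\pi|y_a-\bar y_a|]=4p_{a,1}p_{a,-1}/p\le8\tau$ for every $a$.
Hence $\|Y-Y_0\|\le16M\tau\operatorname{Lip}(g)$.
For small $\tau$ the error is at most $\zeta$ in both cases.

\emph{Combining the cases.}
Put $\omega_a=(\mu_a-\tau)_+$ for $a\ge1$, and $\omega_0=(2\tau-\max_a\mu_a)_+$.
These weights sum to at least $\tau$, and each is positive only where the corresponding estimate is valid.
Output $\sum_{a=0}^M\omega_aY_a/\sum_{a=0}^M\omega_a$.
The layer has $O(M^2)$ heads, and the choices of $\K$, $g$ and $\tau$ affect only its coefficients.
\end{proof}

\subsection{Main proof}
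We treat the general logits.
Softmax is the case $\psi(s)=Bs$ and $\varphi^*=ab$.
Apply Lemma~\ref{lem:round} to $q$ and to $k$ with $Q=\lceil24dB/\eps\rceil$.
For $l\le d$ and integers $|\nu|\le Q$, put $u^e_{l,\nu}=(1-|q^e_l-\nu|)_+$.
Let $w^{e'}_{l,\nu}$ be an integer nearest to $Q\varphi^*(\nu/Q,k^{e'}_l/Q)$, extended piecewise linearly from integer values of $k^{e'}_l$.
When $\pi^e(q)$ and $\pi^{e'}(k)$ are positive, these are integer vectors with entries bounded by $Q$, and
\[
 \Big|u^e\cdot w^{e'}/Q-\sum_l\varphi^*(q_l,k_l)\Big|\le 3d/Q.
\]
So the weight
\[
 W(q,k)=\sum_{e,e'}\pi^e(q)\,\pi^{e'}(k)\exp\big(\psi(u^e\cdot w^{e'}/Q)\big)
\]
is within a factor $e^{\pm\eps/8}$ of the target weight.
By Lemma~\ref{lem:perturb}, $\E[Wv]/\E[W]$ is within $\eps/4$ of the target.

For each pair $(e,e')$, apply Lemma~\ref{lem:main} with $\pi=\pi^{e'}(k)$ and values $(v,1)$, and multiply its output by $\pi^e(q)$.
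An output for which the lemma gives no guarantee is multiplied by zero.
The sum approximates $\E[Wv]$ and $\E[W]$ as closely as we like at no cost in size.
Since $\E[W]$ is bounded below independently of the input, one division finishes the proof.
All the heads lie in one layer, of size $\poly(d,Q)$. \qed

\section{Proofs of Proposition~\ref{prop:smooth} and Theorem~\ref{thm:size}(b)}
\label{app:b}
In this appendix $\K$ is a dot-product or radial kernel.

\subsection{Computing moments}
\begin{lemma}
\label{lem:moments}
Suppose $f$ is $C^\infty$ on an open interval on which $f^{(K)}$ is not identically zero.
Let each token hold $u,w\in\R^m$ and $v\in\R^d$ of norm at most $1$.
One layer with $K+1$ heads of query dimension at most $m+3$ computes $\E[(u_i\cdot w_j)^\nu]$ and $\E[(u_i\cdot w_j)^\nu v_j]$, for all $\nu\le K$, to any prescribed accuracy.
Its size is $\poly(K,m,d)$.
\end{lemma}
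\begin{proof}
On a subinterval where $f^{(K)}\ne0$, each lower derivative has finitely many zeros, by Rolle's theorem.
So we can choose $b$ with $a_\nu=f^{(\nu)}(b)/\nu!\ne0$ for all $0\le\nu\le K$.

For small $t\ge0$ we can realize the score $b+ts$, where $s=u\cdot w$.
For a dot product, use the query $(tu,b)$ and the key $(w,1)$.
For a radial kernel, put $\lambda=\sqrt{t/2}$ and use
\[
 \big(\lambda u,\ \lambda\sqrt{2-\|u\|^2},\ 0,\ \sqrt{b-2t}\,\big)
 \quad\text{and}\quad
 \big(-\lambda w,\ 0,\ \lambda\sqrt{2-\|w\|^2},\ 0\big).
\]
With values $y=(v,w)$, the head returns $O(t)=\E[f(b+ts)y]/\E[f(b+ts)]$.
On a fixed neighborhood of $t=0$, the first $K+1$ derivatives of this function are bounded uniformly over all inputs.
Use the heads $t=0,\tau,\dots,K\tau$.
As $\tau\to0$, finite differences converge uniformly to the Taylor coefficients $o_0,\dots,o_K$ of $O$ at $0$.

Let $\mu_\nu=\E[s^\nu y]$ and $z_\nu=\E[s^\nu]$.
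Comparing Taylor coefficients gives the first of the identities
\[
 a_\nu\mu_\nu=\sum_{\nu'=0}^{\nu}a_{\nu'}z_{\nu'}\,o_{\nu-\nu'},
 \qquad z_{\nu+1}=u\cdot\E[s^\nu w].
\]
The vector $\E[s^\nu w]$ is a block of $\mu_\nu$.
Starting from $z_0=1$, a token circuit thus computes $\mu_0,z_1,\mu_1,\dots,\mu_K$ in turn.
These are fixed polynomials in the bounded quantities $u,o_0,\dots,o_K$, so their errors also tend to zero uniformly.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
For some $K=O(B+\log(1/\eps))$, the Taylor polynomial of $e^{Bs}$ of degree $K$ has error at most $\eps e^{-B}/16$ on $[-1,1]$.
It is therefore within a factor $e^{\pm\eps/8}$ of $e^{Bs}$.
Apply Lemma~\ref{lem:moments} with $u=q$ and $w=k$, form the numerator and the denominator, and use Lemma~\ref{lem:perturb}.
\end{proof}

\subsection{The upper bound for degree $D$}
Let $\beta=B/D$ and $\eta=\eps e^{-2\beta}/(32D)$.
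We use the uniform bound for random Fourier features \citep[Claim~1]{rahimi}.
For a suitable $m=O(d\eta^{-2}\log(2+d\beta/\eta))$ and independent $\omega_1,\dots,\omega_m\sim\mathcal N(0,\beta I)$, the unit vectors $z(q)=m^{-1/2}(\cos(\omega_a\cdot q),\sin(\omega_a\cdot q))_{a\le m}$ satisfy, with probability at least $3/4$,
\[
 \big|z(q)\cdot z(k)-e^{-\beta\|q-k\|^2/2}\big|\le\eta\qquad\text{for all }\|q\|,\|k\|\le1.
\]
With probability at least $3/4$ we also have $\max_a\|\omega_a\|^2=O(\beta(d+\log m))$.
Fix frequencies with both properties, and put $u(q)=\tfrac12e^{\beta(\|q\|^2-1)/2}z(q)$.
Then $u(q)\cdot u(k)$ equals $\tfrac14e^{-\beta}e^{\beta q\cdot k}$ up to relative error $\eta e^{2\beta}=\eps/(32D)$.

Replace $\exp$, $\cos$ and $\sin$ by Taylor polynomials of degree $\poly(d,B,\log(D/\eps))$.
This gives a token circuit $u$ with $\|u\|\le1$ and relative error at most $\eps/(16D)$.
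So $(u(q)\cdot u(k))^D$ is within a factor $e^{\pm\eps/8}$ of a constant multiple of $e^{Bq\cdot k}$.
Lemma~\ref{lem:moments} with $K=D$ and Lemma~\ref{lem:perturb} give a layer of size $e^{O(B/D)}\poly(d,B,D,1/\eps)$.

\subsection{The lower bound}
We combine the communication argument for linear attention \citep{sanford} with the Borsuk--Ulam argument for continuous approximation \citep{devore}.

There are unit vectors $y_1,\dots,y_N\in\R^d$ with $y_i\cdot y_j\le1/2$ for $i\ne j$.
Indeed, for random vectors in $\{\pm d^{-1/2}\}^d$, each pair fails with probability at most $e^{-d/8}$ by Hoeffding's inequality.
Fix a unit vector $v_0$.
For $z\in\R^N$ with $\|z\|_\infty=1$, consider the input made of $N$ \emph{source} tokens $(0,y_j,z_jv_0)$ followed by $N$ \emph{target} tokens $(y_i,0,0)$.
The correct output is odd in $z$.
If $|z_i|=1$, its norm at target $i$ is at least
\[
 \frac{e^B-Ne^{B/2}}{e^B+2Ne^{B/2}}\ge\frac12 .
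\]
So it suffices to find $z$ such that the network gives the same target outputs on $z$ and $-z$.

Suppose $(S+3)^{D+1}\le N$, and assume first that $f>0$.
Factor the kernel of each head as in Remark~\ref{rem:rank}.
Let $T(z)$ list, for every head of every layer, the sum of $\Psi(k_j)\otimes(v_j,1)$ over the source tokens, where $k_j$ and $v_j$ are the keys and values of that head.
The map $T$ is continuous and has at most $S(S+3)^D<N$ coordinates.
Every target sees every source.
By induction over the layers, $T(z)$ therefore determines all target states.
The Borsuk--Ulam theorem gives $z$ with $T(z)=T(-z)$, as required.

If $f$ has zeros, apply this argument to the same network with profile $f+\eta$, and let $\eta\downarrow0$.
Pass to a subsequence along which $z$ and all attention weights in both runs converge.
The limits are admissible runs for $f$, and they agree on the targets. \qed

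\section{Proof of Theorem~\ref{thm:hard}}
\label{app:hard}
\subsection{Thresholds of large inner products}
We reduce a threshold to equalities between digits, and merge the equalities by a sum of squares.
Reductions of this kind appear in \citet{hansen} and \citet{abboud}.

\begin{lemma}
\label{lem:threshold}
Suppose $f$ is not a polynomial.
Let $m\ge2$, $r\ge1$, $0<\eta\le1/4$ and $\zeta>0$.
There is a function $\rho:[-1,1]^m\times[-1,1]^m\to[0,1]$ with $\rho(a,a')=1$ if $a\cdot a'\ge\eta$ and $\rho(a,a')=0$ if $a\cdot a'\le-\eta$, such that one layer computes $\E[\rho(a_i,a'_j)v_j]$ within $\zeta$ for $v_j\in\R^{d'}$ of norm at most $2$.
Its size is $\eta^{-O(1/r)}(m\log(1/\eta))^{O(r)}\poly(d')$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:round} with $Q=\lceil4m/\eta\rceil$, and put
\[
 \rho(a,a')=\sum_{e,e'}\pi^e(a)\,\pi^{e'}(a')\,\mathbf 1[a^e\cdot a'^{e'}\ge0].
\]
In each term of positive weight, $|a^e\cdot a'^{e'}/Q^2-a\cdot a'|\le3m/Q<\eta$.
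So $\rho$ takes the required values.
It remains to treat a single integer $s=a^e\cdot a'^{e'}$.

Expanding in digits gives $s=\sum_{0\le\nu<2\Gamma}2^\nu z_\nu$, where $z_\nu$ is a sum of at most $P=m\Gamma$ products of two digits.
Group the terms in base $H=2^{\lceil2\Gamma/r\rceil}$, so that
\[
 s=\sum_{l=0}^{r-1}H^ls_l,\qquad |s_l|\le(H-1)P .
\]
Put $T_r=0$ and $T_l=HT_{l+1}+s_l$, so $T_0=s$.
If $T_{l+1}>P$ then $T_l>P$, and if $T_{l+1}<-P$ then $T_l<-P$.
The sign of $s$ is thus decided when the sequence $T_{r-1},\dots,T_1$ first leaves $[-P,P]$, or else by $T_0$.
With $\theta_0=0$, $\theta_l=P+1$ for $l\ge1$, and $t_r=0$, this says that
\[
 \mathbf 1[s\ge0]=\sum_{l=0}^{r-1}\ \sum_{t_{l+1},\dots,t_{r-1}\in\{-P,\dots,P\}}
 \mathbf 1[Ht_{l+1}+s_l\ge\theta_l]\prod_{l<j<r}\mathbf 1[s_j=t_j-Ht_{j+1}].
\]
Each summand is a function of the single integer
\[
 s_l+2HP\sum_{l<j<r}(s_j-t_j+Ht_{j+1})^2,
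\]
which equals $s_l<HP$ if all the equalities hold and exceeds $HP$ otherwise.
On expanding the squares, this integer becomes an inner product of two integer vectors, one computed from each token's digits.
Their dimensions, entries and circuit sizes are $\poly(H,P,r)$.
Apply Lemma~\ref{lem:main} to each of the at most $r(2P+1)^{r-1}$ summands.
The size bound follows from $H=O(Q^{2/r})$.
\end{proof}

\subsection{Main proof}
Apply Lemma~\ref{lem:threshold} to a rescaling of $(q,-\theta)$ and to $(k,1)$.
This tests $q\cdot k\ge\theta$ up to a tolerance, for any bounded threshold $\theta$ held by the querying token.
We use $r$ layers to locate $s^*=\max_{j\in V_i}q_i\cdot k_j$, and one layer to average.

Suppose the token holds $\theta$ with $|\theta-s^*|\le\Delta$.
Initially $\theta=0$ and $\Delta=1$.
Let $T=\lceil4B^{1/r}\rceil$ and $\delta=2\Delta/T$.
For $1\le a\le T$, test the threshold $\theta_a=\theta-\Delta+a\delta$ with tolerance at most $\delta$, values $v=1$ and $\zeta=1/(4n)$.
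Call the output $o_a$, and put $\chi_a=\clip_{[0,1]}(2no_a-1/2)$.
Then $\chi_a=1$ if $\theta_a\le s^*-\delta$, and $\chi_a=0$ if $\theta_a\ge s^*+\delta$.
So $\theta-\Delta+\delta\sum_a\chi_a$ is within $2\delta\le\Delta B^{-1/r}$ of $s^*$.
After $r$ layers we have $|\theta-s^*|\le1/B$.

Now put $x_j=B(q\cdot k_j-\theta)$, so that $-1\le\max_jx_j\le1$.
Let $\eps'=\eps/20$ and $A=\lceil\log(n/\eps')/\eps'\rceil$.
For $|a|\le A$, let $\rho_a(j)$ test $x_j\ge a\eps'$ with tolerance $\eps'$, and define
\[
 W_j=\sum_{a=-A}^{A}\big(e^{a\eps'}-e^{(a-1)\eps'}\big)\rho_a(j)\ \ge0.
\]
Telescoping gives $e^{x_j-2\eps'}-\eps'/n\le W_j\le e^{x_j+\eps'}$.
Since $\sum_je^{x_j}\ge1/e$, it follows that $\sum_j|W_j-e^{x_j}|\le5\eps'\sum_je^{x_j}$.
Hence $\E[Wv]/\E[W]$ is within $10\eps'=\eps/2$ of the target, and $\E[W]\ge1/(2en)$.
One more layer, with $\zeta$ small enough, computes this ratio within $\eps/2$.

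Write $X=d\log(Bn)/\eps$.
Each layer makes at most $B^{1/r}X^{O(1)}$ tests.
All thresholds are $O(\log(n/\eps))$ in absolute value, so after rescaling each test has $1/\eta\le BX^{O(1)}$.
The total size is $B^{O(1/r)}X^{O(r)}$. \qed

\section{Proof of Theorem~\ref{thm:precision}}
\label{app:precision}
We use the following facts \citep{wilkie,dries}.
A subset of $\R$ definable in $(\R,+,\cdot,\exp)$ is a finite union of points and intervals.
A tame function is $C^2$ and monotone on each piece of a finite partition, and its derivatives are tame.
In particular, along an end, an inequality between tame functions either eventually holds or eventually fails.
A semialgebraic function is bounded along an end by a power of $u$.

\subsection{Profiles with an exponential end}
We verify a quantitative form of the von Mises condition from extreme value theory \citep{dehaan}.
Along the exponential end put $g=\log f$.
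Let $\ell=u$ if the end is infinite and $\ell=1/u$ otherwise, and define
\[
 h(u)=\ell\,|g'(s)|=u\,\Big|\frac{d}{du}\,g(s(u))\Big|.
\]
Eventually $h\ge u^{\gamma/2}$, since otherwise integration gives $|g|=O(u^{\gamma/2})$.
So $h$ eventually increases to infinity.
Eventually also $uh'\le h^{3/2}$.
Otherwise $(h^{-1/2})'<-1/(2u)$ for all large $u$, and $h^{-1/2}$ would become negative.
For $w=1/g'$ we have $|w|=\ell/h$.
For both kinds of end, this gives
\begin{equation}
\label{eq:mises}
 \Big|\frac{dw}{ds}\Big|\le\frac1h+\frac{uh'}{h^2}\le\frac2{\sqrt h}.
\end{equation}

Let $T=C(dB/\eps)^4$, where $C$ is a large constant depending on $\K$.
Take the point $s_0$ at which $h=T$, and write $u_0,\ell_0,w_0$ for the values there.
Then $1\le u_0\le T^{2/\gamma}$ and $|w_0|=\ell_0/T$.
Let $I$ be the interval of length $(2B+2)|w_0|\le\ell_0/2$ that runs from $s_0$ toward the end, and let $b$ be its midpoint.
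On $I$ we have $h\ge T$, so \eqref{eq:mises} gives $w_0/w=1+O(B/\sqrt T)$.
Integrating,
\begin{equation}
\label{eq:zoom}
 |g(b+\theta w_0)-g(b)-\theta|=O(B^2/\sqrt T)\le\eps/16\qquad\text{for }|\theta|\le B+1.
\end{equation}

Apply Lemma~\ref{lem:unary} to $Rq$ and $Rk$, with $R=\lceil16C_\varphi Bd/\eps\rceil$.
Then apply Lemma~\ref{lem:embed} with $t=Bw_0/(4R^2)$ and $M=4R^2d$.
Its hypothesis holds because $M|t|=Bd\ell_0/T$ and $\dist(b,\partial\J)\ge\ell_0/2$.
The resulting score is within $\eps|w_0|/16$ of $b+Bw_0\,q\cdot k$.

Choose $\Lambda\ge\max(16/(\eps|w_0|),2/\eps)$ large enough that $I\subseteq[-\Lambda,\Lambda]$.
A value polynomial in $T$ suffices.
By \eqref{eq:zoom}, in every perturbed run the logarithm of each weight is within $3\eps/16$ of $g(b)+Bq\cdot k$.
By Lemma~\ref{lem:perturb}, the output error is at most $3\eps/8+1/\Lambda<\eps$.

\subsection{Profiles without an exponential end}
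We bound the influence of one token, in the manner of \citet{hahn}.
A network that works at one resolution works at all larger ones, so we may assume that $\Lambda$ exceeds a constant depending on $f$.

Let $Z_f$ be the boundary in $\R$ of the zero set of $f$; it is finite.
By a fixed rule, the adversary moves every score to distance at least $1/(2\Lambda)$ from $Z_f$.
Define
\[
 \varrho(\Lambda)=\sup\big\{|\log f(s)|:\ f(s)>0,\ |s|\le\Lambda+1,\ \dist(s,Z_f)\ge1/(2\Lambda)\big\}.
\]
Every kernel weight is now either $0$ or in $[e^{-\varrho},e^{\varrho}]$.
Where $f>0$, the function $|\log f|$ can be unbounded only along the finitely many ends at $Z_f$ and $\pm\infty$.
None of them is exponential, so $\varrho(\Lambda)\le\Lambda^{o(1)}$.
If $f$ is semialgebraic, then $\varrho(\Lambda)=O(\log\Lambda)$.
Both lower bounds therefore follow from the inequality
\begin{equation}
\label{eq:range}
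 8\Lambda^2e^{2\varrho(\Lambda)}>e^B .
\end{equation}

Suppose \eqref{eq:range} fails, and let $N_1=\lceil e^B/4\rceil$.
If a query gives positive weight to at least $N_1$ tokens other than $j$, then deleting $j$ changes the head output by at most
\begin{equation}
\label{eq:delete}
 2\Lambda e^{2\varrho}/N_1\le1/\Lambda.
\end{equation}
The adversary can thus hide token $j$ from that query.

Consider $N$ copies of the token $\mathsf a=(1,0,0)$ followed by one token $\mathsf b=(1,1,1)$, first for $N=N_1$ and then for $N=\lceil4e^B\rceil$.
The correct last output $e^B/(e^B+N)$ is at least $0.7$ in the first case and at most $0.2$ in the second.
We claim that the adversary can keep all $\mathsf a$-tokens in one state and the $\mathsf b$-token in one state, with the same two states in both runs.

Assume this holds before a layer, and fix a head and a query.
All visible $\mathsf a$-tokens receive one weight and have one value.
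\begin{itemize}
\item If the query does not see $\mathsf b$, or if all weights vanish, the head can return the $\mathsf a$-value.
\item If it sees $\mathsf b$ and the $\mathsf a$-weight is positive, it sees all $N$ copies of $\mathsf a$. The adversary returns the $\mathsf a$-value, by \eqref{eq:delete}.
\item Otherwise only $\mathsf b$ has positive weight, and the head returns the $\mathsf b$-value.
\end{itemize}
The result is the same in both runs, which proves the claim by induction.
One of the runs then has error at least $1/4>\eps$.
This contradiction proves \eqref{eq:range}.

Finally, let $f$ vanish on no interval, and allow the token maps to depend on the position.
All perturbed weights are now positive.
Compare the two inputs made of $N_1$ copies of $\mathsf a$, then $(1,1,\pm1)$, then one more $\mathsf a$.
If \eqref{eq:range} fails, \eqref{eq:delete} lets the adversary hide the middle token from every other position in every layer.
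The last outputs then coincide, although the correct ones have opposite signs and absolute value greater than $1/2$.
So \eqref{eq:range} holds in this case too. \qed

\end{document}
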